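# Bounding the Cost of a Changing Action Set with a Stopping Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent whose actions arrive over time must always make do with a subset of them. Chandak et al. (2020) bounded the return that it loses as a result, including the further loss from selecting actions through a learned representation. In this paper, we give a short, self-contained proof of their bound. We simulate a policy with a three-sided die and observe that an optimal policy and its imitation earn the same payment unless one face appears before another. The proof uses no occupancy measure, matrix inverse, Bellman equation, or induction over time. It also gives a smaller bound, which is the exact worst case when the representation is lossless.

## Introduction

Deployed decision makers rarely have every action at their disposal. A catalogue holds only the products released so far, and a physician can prescribe only the drugs already approved. Chandak et al. (2020) model this situation as a *lifelong Markov decision process* (L-MDP). Their main result, Theorem 2 of their paper, bounds the lost return by

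$$\frac{\gamma(\rho\epsilon_k+\delta_k)}{(1-\gamma)^2}R_{\max},$$

where $\rho\epsilon_k$ measures the effect of the missing actions on one transition and $\delta_k$ measures the error of a learned action decoder. Their Theorem 1 is the same bound without a decoder.

Proofs of such bounds usually follow a one-step error as it spreads through later states. This leads to the question we address: *can the bound be proved without tracking the error at all?*

We show that it can. Discounting amounts to a chance of stopping at each step. Closeness of two policies amounts to a chance, at each step, that it matters which of them is in control. Both chances can be made independent of the state. The loss is then controlled by which of the two events occurs first, and the probability of that is a ratio of two numbers.

## Related Works

Bounds for approximate dynamic programs have a long history (Whitt 1978). Saldi, Linder, and Yüksel (2013) analyze rounding to the nearest action under Lipschitz transitions, and Nachum et al. (2019) bound the loss from acting through a learned representation. Chandak et al. (2020) build on the latter. They derive a perturbation bound for discounted state distributions from a resolvent identity, following Achiam et al. (2017), and apply it once for rounding and once for decoding. We keep their rounding step and their use of Pinsker's inequality, and replace the rest.

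The shortest alternative we know of goes through the simulation lemma (Kearns and Singh 2002), whose usual proof is reproduced by Lobel and Parr (2024, Appendix A). That proof subtracts two Bellman equations, inserts a cross term, bounds the two resulting inner products, maximizes over states, and solves for the maximum. It gives a bound linear in the one-step error. Lobel and Parr obtain the optimal, nonlinear bound by a longer argument: an induction on the overlap of the $t$-step state distributions, followed by a summation. In comparison, we work from one initial state and condition on one event. The inequality in our Lemma 1 is theirs, up to rescaling, and so is the example showing that it is tight. They also note that in this example the error acts as an extra chance of termination.

Our ingredients are classical. Discounting as random stopping appears in Puterman (1994), and extracting a common component from transition laws goes back to Doeblin. Kakade and Langford (2002) and Schulman et al. (2015) condition on two policies having agreed up to time $t$, and then sum over $t$. Ng, Zheng, and Jordan (2001) couple chains with random resets to prove stability of PageRank. Johndrow and Mattingly (2017) are closest in method, as they compare a stopping time with the decoupling time of two nearby chains. Our contribution is to put stopping and disagreement on a single state-independent die, which removes both the coupled process and the estimates at each time $t$.

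## Lifelong Markov Decision Process

Fix the MDP $\mathcal M_k$ reached after $k$ changes of the action set. It has a finite state set $\mathcal S$, a discount $\gamma\in[0,1)$, and expected rewards $\mathcal R(s)\in[-R_{\max},R_{\max}]$. The possible actions form a set $\mathcal E\subseteq\mathbb R^d$. We identify each available action with its underlying vector, so the available actions form a nonempty, finite or countable set $\mathcal A\subseteq\mathcal E$. For some $\rho>0$, the transitions satisfy

$$\lVert P(\cdot|s,e)-P(\cdot|s,e')\rVert_1\le\rho\lVert e-e'\rVert_1\qquad\text{for all } s\in\mathcal S,\ e,e'\in\mathcal E. \tag{1}$$

The available actions cover $\mathcal E$ with radius

$$\epsilon_k:=\sup_{e\in\mathcal E}\ \inf_{a\in\mathcal A}\lVert e-a\rVert_1. \tag{2}$$

Two points in the original notation need care. First, the supremum in (2) is printed there over available actions, although the original proof uses it over $\mathcal E$. Second, the left side of (1) must be the norm of the whole next-state distribution, not of one entry. Appendix C shows that the bound is false under either alternative.

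Policies are stationary and may be randomized. The value of $\pi$ is

$$v^\pi(s_0)=\mathbf E\Big[\sum_{t\ge0}\gamma^t\mathcal R(S_t)\,\Big|\,S_0=s_0,\pi\Big].$$

If a class of policies has no best member, its optimal value is understood as a supremum. Our proofs also cover continuous states with jointly measurable transition densities, on replacing sums over states by integrals.

## Cost of Missing Actions

Let $\mu^*$ be optimal among policies on $\mathcal E$, and let $\pi_k^*$ be optimal among policies on $\mathcal A$. For a one-step error $\eta\ge0$, define

$$B(\eta):=\frac{2R_{\max}}{1-\gamma}\cdot\frac{\gamma\alpha}{1-\gamma+\gamma\alpha},\qquad\text{where }\alpha:=\min\{1,\eta/2\}.$$

The function $B$ is continuous, and dropping $\gamma\alpha$ from the denominator gives

$$B(\eta)\le\frac{\gamma\eta}{(1-\gamma)^2}R_{\max}. \tag{3}$$

**Theorem 1.** *For every initial state $s_0$,*

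$$v^{\mu^*}(s_0)-v^{\pi_k^*}(s_0)\le B(\rho\epsilon_k)\le\frac{\gamma\rho\epsilon_k}{(1-\gamma)^2}R_{\max}.$$

*Proof.* Deferred to Appendix B.

The two factors of $B$ summarize the argument. The first is the width of the range of possible returns. The second is the probability that an event of chance $\gamma\alpha$ per step (the choice of policy matters) precedes one of chance $1-\gamma$ per step (the run stops). Appendix C shows that the first inequality can be an equality.

## Acting through a Learned Decoder

To keep its parameters independent of the number of actions, the agent of Chandak et al. acts in two stages. A policy $\beta(\cdot|s)$ selects a point $\hat e$ in a latent space $\hat{\mathcal E}$, and a decoder $\hat\phi_k(\cdot|\hat e)$ turns that point into an available action. Let $\pi_k^{**}$ be the best such policy over all $\beta$, with $\hat\phi_k$ fixed.

The decoder is assessed with an inverse dynamics model $\varphi(\cdot|s,s')$, which is a distribution on $\hat{\mathcal E}$. Given $s$ and $a$, draw

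$$S'\sim P(\cdot|s,a),\qquad \hat E\sim\varphi(\cdot|s,S'),\qquad \hat A\sim\hat\phi_k(\cdot|\hat E). \tag{4}$$

Let $\hat P(\cdot|s,a):=\mathbf E[P(\cdot|s,\hat A)]$ be the next-state distribution obtained by executing the reconstructed action $\hat A$ at $s$.

**Theorem 2.** *Suppose that, for some $\varphi$ and some $\delta_k\ge0$,*

$$\mathrm{KL}\big(P(\cdot|s,a)\,\Vert\,\hat P(\cdot|s,a)\big)\le\delta_k^2/2\qquad\text{for all } s\in\mathcal S,\ a\in\mathcal A. \tag{5}$$

*Then, for every initial state $s_0$,*

$$v^{\mu^*}(s_0)-v^{\pi_k^{**}}(s_0)\le B(\rho\epsilon_k+\delta_k)\le\frac{\gamma(\rho\epsilon_k+\delta_k)}{(1-\gamma)^2}R_{\max}.$$

*Proof.* Deferred to Appendix B.

The original hypothesis can also be read as bounding $\mathrm{KL}(P(\cdot|s,a)\Vert P(\cdot|s,\hat A))$ almost surely, or on average over $\hat A$. Each of these implies (5), because KL is convex in its second argument. Theorem 2 therefore covers all three readings.

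## Discussion and Conclusion

We proved both sub-optimality theorems of Chandak et al. (2020) by comparing each policy directly with one imitation of it. The passage from one step to the whole return makes a single estimate: two payments differ by at most the width of their range. The only other tool is Pinsker's inequality, which we prove in Appendix A and which Theorem 2 itself implies (Appendix C).

The argument is much shorter than the original proof and than Lobel and Parr's proof of the optimal constant. The Bellman argument is already brief, so the saving there is in ingredients more than in lines. We need no equation for the value function and no comparison across states, and we reach the optimal constant with no additional step.

We do not claim that the dependence on $\delta_k$ is optimal. We also leave aside the asymptotic corollary and the learning algorithm of the original paper.

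---

# Supplementary Material

## A: Preliminary

**Lemma 1.** *Let policies $\mu$ and $\pi$ have next-state distributions $p_s$ and $q_s$ at state $s$. If $\lVert p_s-q_s\rVert_1\le\eta$ for all $s$, then $|v^\mu(s_0)-v^\pi(s_0)|\le B(\eta)$.*

*Proof.* The pointwise minimum of $p_s$ and $q_s$ has mass $1-\frac12\lVert p_s-q_s\rVert_1\ge1-\alpha$. Normalize it to a distribution $c_s$. Then $(1-\alpha)c_s$ lies below both $p_s$ and $q_s$, so there are distributions $p'_s$ and $q'_s$ with

$$p_s=(1-\alpha)c_s+\alpha p'_s,\qquad q_s=(1-\alpha)c_s+\alpha q'_s.$$

(A component of weight zero is chosen arbitrarily.) Simulate either policy from $s_0$ with independent rolls of the following die.

| Face | Probability | Effect at the current state $s$ |
|---|---|---|
| *stop* | $1-\gamma$ | end the run with payment $\mathcal R(s)/(1-\gamma)$ |
| *common* | $\gamma(1-\alpha)$ | move according to $c_s$ |
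| *own* | $\gamma\alpha$ | move according to $p'_s$ for $\mu$, or $q'_s$ for $\pi$ |

The run stops after exactly $t$ moves with probability $(1-\gamma)\gamma^t$. Given this, its moves follow the policy's transition law. The expected payment is therefore the policy's value.

Consider the first roll that is not *common*. If it is *stop*, the run has moved only by the distributions $c_s$, so this case contributes equally to the two values. It is *own* with probability $\gamma\alpha/(1-\gamma+\gamma\alpha)$, and in that case the two conditional expected payments differ by at most $2R_{\max}/(1-\gamma)$. The product of these two numbers is $B(\eta)$. ∎

For completeness, we include a standard proof of Pinsker's inequality,

$$\lVert p-q\rVert_1^2\le2\,\mathrm{KL}(p\Vert q). \tag{6}$$

We may assume the divergence is finite and sum over the support of $q$. Put $r_x=(1-x)q+xp$. Taylor's formula for $x\mapsto\mathrm{KL}(r_x\Vert q)$, whose value and derivative vanish at $0$, gives

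$$\mathrm{KL}(p\Vert q)=\int_0^1(1-x)\sum_s\frac{(p(s)-q(s))^2}{r_x(s)}\,\mathrm dx.$$

Since $r_x$ sums to one, Cauchy–Schwarz bounds the inner sum below by $\lVert p-q\rVert_1^2$, and (6) follows.

## B: Sub-Optimality

By (3), only the first inequality of each theorem needs proof. Fix any policy $\mu$ on $\mathcal E$. At state $s$, draw $E\sim\mu(\cdot|s)$ and let $A$ be the first available action, in a fixed enumeration, with $\lVert E-A\rVert_1\le\epsilon_k$. (If the infimum in (2) is not attained, use $\epsilon_k+\zeta$ and let $\zeta\downarrow0$ at the end.) The next-state distribution of $\mu$ is $p_s=\mathbf E[P(\cdot|s,E)]$.

**Theorem 1.** $v^{\mu^*}(s_0)-v^{\pi_k^*}(s_0)\le B(\rho\epsilon_k)$.

*Proof.* The policy $\pi$ that plays $A$ has $q_s=\mathbf E[P(\cdot|s,A)]$, and $\lVert p_s-q_s\rVert_1\le\rho\epsilon_k$ by (1). Lemma 1 gives $v^{\pi_k^*}(s_0)\ge v^\pi(s_0)\ge v^\mu(s_0)-B(\rho\epsilon_k)$. Take the supremum over $\mu$. ∎

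**Theorem 2.** *Under* (5), $v^{\mu^*}(s_0)-v^{\pi_k^{**}}(s_0)\le B(\rho\epsilon_k+\delta_k)$.

*Proof.* Run (4) with $a=A$, and let $\beta(\cdot|s)$ be the marginal distribution of $\hat E$. The auxiliary draws $E$, $A$ and $S'$ are averaged out, so $\beta$ depends only on $s$. The policy $\pi$ formed by $\beta$ and $\hat\phi_k$ has $q_s=\mathbf E[\hat P(\cdot|s,A)]$. By (1), (5) and (6),

$$\lVert p_s-q_s\rVert_1\le\mathbf E\lVert P(\cdot|s,E)-P(\cdot|s,A)\rVert_1+\mathbf E\lVert P(\cdot|s,A)-\hat P(\cdot|s,A)\rVert_1\le\rho\epsilon_k+\delta_k.$$

Lemma 1 gives $v^{\pi_k^{**}}(s_0)\ge v^\pi(s_0)\ge v^\mu(s_0)-B(\rho\epsilon_k+\delta_k)$. Take the supremum over $\mu$. ∎

## C: Tightness and Role of the Assumptions

The proofs above do not use this appendix. Throughout, $\gamma>0$ and $R_{\max}>0$.

**Theorem 1 is tight.** We adapt the example of Lobel and Parr (2024). Let $s_0$ have reward $R_{\max}$, and let $b$ be an absorbing state with reward $-R_{\max}$. An action $e\in\mathcal E=[0,\epsilon]$ moves from $s_0$ to $b$ with probability $\min\{1,\rho e/2\}$ and otherwise stays at $s_0$, so (1) holds. Take $\mathcal A=\{\epsilon\}$, which gives $\epsilon_k=\epsilon$.

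The action $0$ has value $R_{\max}/(1-\gamma)$. For the available action, let *common* stay in place and let *own* move to $b$. The payment is $-R_{\max}/(1-\gamma)$ if *own* precedes *stop*, and $R_{\max}/(1-\gamma)$ otherwise. The loss is exactly $B(\rho\epsilon)$.

**The supremum in (2) must range over $\mathcal E$.** A supremum over $\mathcal A$ would be zero, whereas the loss above is positive. Requiring the two actions to be distinct does not help. With $\mathcal A=\{\epsilon-\zeta,\epsilon\}$, their distance tends to zero as $\zeta\downarrow0$, while the loss tends to $B(\rho\epsilon)>0$.

**Condition (1) cannot be entrywise.** Let $s_0$ lead to four absorbing states with rewards $\sigma_iR_{\max}$, where $\sigma=(1,1,-1,-1)$. Under $e\in[0,1]$, state $i$ is reached with probability $(1+e\sigma_i)/4$, so every entry is $\frac14$-Lipschitz. With $\mathcal A=\{0\}$ and $\gamma=\frac12$, the loss is $R_{\max}$. The linear bound with $\rho=\frac14$ and $\epsilon_k=1$ would be $R_{\max}/2$.

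**Condition (5) must compare probability distributions.** Suppose the summation variable of the KL divergence were also used as the input $S'$ of $\varphi$. The expression would no longer be a divergence, and the bound would fail.

To see this, let $g_1,g_2$ be absorbing with reward $R_{\max}$, and let $b$ be as above. Take $\mathcal E=\mathcal A=\{a_0,a_1,a_2\}$, so $\epsilon_k=0$. From $s_0$, action $a_0$ moves uniformly to $\{g_1,g_2\}$, and $a_i$ moves uniformly to $\{g_i,b\}$ for $i=1,2$. Use two latent points, decoded as $a_1$ and $a_2$, and let $\varphi$ select the second exactly when $s'=g_2$. Every possible transition has the same probability under its reconstructed action as under the original one, so the expression vanishes. Yet the decoder cannot play $a_0$, and the loss is positive.

**Theorem 2 implies Pinsker's inequality.** Let $\mathcal E=\mathcal A$ consist of two actions that lead from $s_0$ to absorbing states with distributions $p$ and $q$. Give each such state $s$ the reward $R_{\max}\,\mathrm{sign}(p(s)-q(s))$, and let the decoder always play the second action. The loss is $\gamma R_{\max}\lVert p-q\rVert_1/(1-\gamma)$. Theorem 2 then yields $(1-\gamma)\lVert p-q\rVert_1\le\sqrt{2\,\mathrm{KL}(p\Vert q)}$, and letting $\gamma\downarrow0$ gives (6).
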